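# Instability of Policy Gradient Ascent in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Policy search has two stages: computing the policy gradient, and following it. For deterministic continuous-time dynamics, Munos (2006) showed how the first stage can survive the limit of small time-steps. This paper concerns the second stage, when the policy may be any smooth function of time and state.

We prove that gradient ascent is then ill-posed, for every smooth system and at every policy whose gradient is not zero. The exact ascent is not a Lipschitz function of the initial policy, however many derivatives one is willing to lose. Moreover, an arbitrarily small smooth perturbation of the reward can make the ascent degenerate in an arbitrarily short training time. Nearly all the trajectories that were improving then end in a set of arbitrarily small volume and almost stop improving, while the norm of the gradient becomes arbitrarily large.

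The cause is the weighting of the update by the visitation density. Any power $\gamma\in(0,1]$ of this weight produces the collapse. The natural policy gradient, which is the case $\gamma=0$, is locally well-posed.

**Keywords:** optimal control, reinforcement learning, policy search, gradient flow, natural gradient, ill-posedness

## 1. Introduction and Statement of the Problem

Let the state $x_t$ evolve on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ according to $dx_t/dt=f(x_t,u_t)$, with controls in a finite set $U$. The initial state has a density $\mu>0$, and a reward $r(x_T)$ is received at the horizon $T$. The functions $f,r,\mu$ are smooth, which always means $C^\infty$.

A smooth function $\theta:[0,T]\times\mathbb T^d\to\mathbb R^U$ defines the Boltzmann policy $\pi_u=e^{\theta_u}/\sum_{u'}e^{\theta_{u'}}$. When actions are redrawn at a time-step that tends to $0$, the state follows (Munos, 2006, Proposition 5)

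$$\frac{dx_t}{dt}=F(x_t,\theta(t,x_t)),\qquad F(x,\theta):=\sum_u\pi_u f(x,u). \tag{1}$$

The **performance measure** is $V(\theta):=\mathbb E[r(x_T)]$. The state density $\rho$, the value function $v$ and the advantage $A$ are defined by

$$\partial_t\rho+\operatorname{div}(\rho F)=0,\qquad \partial_tv+F\cdot\nabla v=0,\qquad A_u:=(f(x,u)-F)\cdot\nabla v,$$

with $\rho(0,\cdot)=\mu$ and $v(T,\cdot)=r$. We write $\|\cdot\|_k$ for the $C^k$ norm in $(t,x)$, and a prime on a vector or matrix for its transpose.

**Following the gradient.** Pathwise differentiation shows that the $L^2$ gradient of $V$ is $(\rho\pi_uA_u)_u$. We study the equations

$$\partial_s\theta=g(\theta),\qquad g(\theta)_u:=(\rho\pi_u)^\gamma A_u,\qquad 0\le\gamma\le1, \tag{2}$$

in which $s$ is the training time. The case $\gamma=1$ is gradient ascent, and $\gamma=0$ is the natural policy gradient (Kakade, 2001). Intermediate values correct only partly for the frequency of visits.

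Two quantities describe the trajectory $x_t(a)$ that starts from $a$:

$$D_\theta(a):=\det\nabla_ax_T(a),\qquad B_\theta(a):=\int_0^T\big[\nabla v\cdot F_\theta\, g(\theta)\big](t,x_t(a))\,dt .$$

Here $F_\theta$ is the derivative of $F$ in its second argument, and the integrand equals $\rho^\gamma\sum_u\pi_u^{1+\gamma}A_u^2\ge0$. The number $B_\theta(a)$ is the rate at which (2) improves the reward of this trajectory. For $\gamma=1$ we have $\int B_\theta\,d\mu=\|g(\theta)\|_{L^2}^2$.

**Which perturbations are allowed?** Besides perturbing the initial policy, we may add a small running reward $e_s(t,x,u)$ at training time $s$. The value function then solves $\partial_tv+F\cdot\nabla v+\sum_u\pi_ue_u=0$, and the advantage becomes

$$A_u=\partial_tv+f(x,u)\cdot\nabla v+e_u. \tag{3}$$

An **ascent with perturbation $e$** is a path $(\theta_s)$, continuous in $s$, that solves (2) with this advantage. We require $\theta$ and $e$ to be smooth in $(s,t,x)$ on each of finitely many consecutive closed intervals of training time. The ascent is **exact** if $e=0$. The notations $g$ and $B$ always refer to $e=0$.

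**Is the ascent stable?** Consider the example with which Munos (2006) exhibits the variance explosion of likelihood ratio estimates. A coordinate moves at speed $\alpha$, the probability of the first of two actions, and the reward is its value at time $T=1$. Take $x_0$ uniform on $[0,1]$, and let the parameter $\alpha$ be a function of $(t,x)$, periodic in $x$. Gradient ascent reads

$$\partial_s\alpha=\rho\,\partial_xv. \tag{4}$$

It has the solution $\alpha=\frac12+s$, for which $\rho\equiv1$. No sampling is involved, yet this solution is violently unstable.

**Proposition 1** *There is $c>0$ with the following property. For each $S\in(0,\frac14]$ and all large $n$, equation (4) has a smooth solution $\alpha^n$ on $[0,S]$, with values in $(0,1)$, such that*

$$\|\alpha^n_0-\tfrac12\|_k=O(e^{-nS})\ \text{ for every }k,\qquad \int_0^1|\rho^n_S(1,x)-1|\,dx=c .$$

We show that the mechanism behind this example is present in every system and at every non-stationary policy, and that it can be repeated until the state distribution collapses.

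**What is known?** In finite Markov decision processes, ascent over all Boltzmann policies converges globally, at rates that depend on how well the states are covered (Agarwal et al., 2021; Mei et al., 2020). It can be exponentially slow on specially built examples (Li et al., 2023). For non-degenerate diffusions, Zhou and Lu (2023) analyze the gradient flow over feedback controls.

Without noise, the usual estimates lose a derivative at each update. For this reason Reisinger et al. (2022) use a different update direction, and Tang et al. (2025) add viscosity to policy iteration. Such a loss does not by itself imply instability: it also occurs for $\gamma=0$, which is well-posed. Wang et al. (2023, 2024) describe two other difficulties, caused by chaos over long horizons and by the removal of exploration noise. Neither is involved here. To our knowledge, the well-posedness of (2) for $\gamma>0$ was not previously decided.

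Our tools come from the study of fluid instabilities. We use high-order oscillating approximate solutions (Grenier, 2000; Métivier, 2005), weighted Fourier algebras (Duchon and Robert, 1988), and a succession of ever finer instabilities sustained by a smooth source (Córdoba and Martínez-Zoroa, 2024). The new ingredient is a reduction of every control system to one scalar equation, which has an explicit unstable mode.

**Outline of the paper.** Section 2 states the instability theorems and derives them from two propositions, which are proved in the Appendices. Section 3 treats the natural gradient, finitely many parameters, the example above, and continuous controls.

## 2. Instability of the Ascent

Throughout this section, $0<\gamma\le1$.

### 2.1 Two General Results

Let $\theta_0$ be smooth, with $g(\theta_0)\ne0$. The open set $\Omega:=\{B_{\theta_0}>0\}$ is then non-empty.

**Theorem 2** *For every $\varepsilon>0$ and every integer $k$, there are an ascent $(\theta_s)_{0\le s\le S}$ from $\theta_0$, with perturbation $e$ and duration $S\le\varepsilon$, and a set $\Omega'\subset\Omega$ with $\mu(\Omega\setminus\Omega')\le\varepsilon$, such that:*

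*(i) For all $s$, the norms $\|e_s\|_k$, $\|\partial_s\theta_s-g(\theta_s)\|_k$ and $\|\theta_s-\theta_0\|_0$ are at most $\varepsilon$, and no trajectory has moved by more than $\varepsilon$.*

*(ii) $D_{\theta_S}\le\varepsilon$ on $\Omega'$. In particular, the trajectories from $\Omega'$ end in a set of volume at most $\varepsilon$.*

*(iii) If $\gamma=1$, then $B_{\theta_S}\le\varepsilon$ on $\Omega'$, whereas $\|g(\theta_S)\|_{L^2}^2\ge1/\varepsilon$.*

**Remark 3** *Suppose that $\nabla r\ne0$ almost everywhere, and that the differences $f(\cdot,u)-f(\cdot,u')$ together with the iterated Lie brackets of the fields $f(\cdot,u)$ span $\mathbb R^d$ at every point. Then $\mu(\Omega)=1$ for every smooth $\theta_0$.*

*Indeed, the functions $A_u=(\partial_t+f(\cdot,u)\cdot\nabla)v$ vanish on the set swept by the trajectories that start outside $\Omega$. All derivatives of a smooth function vanish almost everywhere on its zero set. Hence the differences and brackets annihilate $v$ almost everywhere on the swept set, so that $\nabla v=0$ almost everywhere there. Since $v(t,\cdot)$ is $r$ composed with a diffeomorphism, the swept set is null.*

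The second result perturbs only the initial policy.

**Theorem 4** *There are no integer $k\ge1$, numbers $s_0,C>0$ and $C^k$-neighborhood $\mathcal U$ of $\theta_0$ for which both of the following hold:*

*(a) Every smooth element of $\mathcal U$ starts an exact ascent on $[0,s_0]$.*

*(b) Any two exact ascents on an interval $[0,s]\subset[0,s_0]$ that start in $\mathcal U$ satisfy $\|\theta^1_s-\theta^2_s\|_0\le C\|\theta^1_0-\theta^2_0\|_k$.*

### 2.2 A Universal Profile

The unstable perturbations oscillate across the level sets of the value function. We will see that, to leading order, they obey an equation that does not depend on $f$, $r$, $\mu$, $d$ or $\theta_0$:

$$\partial_\tau y=J(z)\,J(1)\int_0^zJ(z')^{-2-\gamma}dz'-z,\qquad J:=1+\partial_\varphi y. \tag{5}$$

Here $\tau\le0$ is a fast training time and $\varphi\in\mathbb R/2\pi\mathbb Z$ is a phase. The variable $z\in[0,1]$ is the fraction of the integral $B$ accumulated along the trajectory. Define $\lambda$, $\omega$ and $\psi$, using principal branches, by

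$$1-\frac1\lambda=\gamma^{\frac1{1+\gamma}}e^{-\frac{i\pi}{1+\gamma}},\qquad\omega:=-\operatorname{Im}\lambda>0,\qquad\psi(z):=\frac{1-(1-z/\lambda)^{1+\gamma}}{1+\gamma}.$$

Then $\psi(1)=1$. The linearization of (5) has the solution $e^{i(\varphi+\lambda\tau)}\psi(z)$, which grows like $e^{\omega\tau}$.

Put $[j]:=\max(1,|j|)$. Consider smooth functions of $(\tau,\varphi)$ and of parameters in a compact set. Such a function belongs to the class $\mathcal S$ if, for each of its partial derivatives and each $\nu<\omega/2$, the $j$-th Fourier coefficient in $\varphi$ is $O(e^{-\nu[j](1-\tau)})$, uniformly in $j$, $\tau$ and the parameters. This class is stable under products, differentiation and integration in a parameter. It is also stable under multiplication by $\tau$ or by smooth functions of the parameters.

**Proposition 5** *For $\kappa$ in an interval around $0$, equation (5) has real solutions $y^\kappa$ that form an element of $\mathcal S$ with parameters $(z,\kappa)$. They vanish for $\kappa=0$ and for $z=0$. At $\tau=0$, uniformly in $(z,\varphi)$,*

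$$\partial_\varphi y^\kappa=\kappa\operatorname{Re}\big(ie^{i\varphi}\psi(z)\big)+O(\kappa^2).$$

The proof is in Appendix A. At $\tau=0$, define two functions of the phase,

$$D_*:=J(1),\qquad B_*:=J(1)^2\int_0^1J^{-2-\gamma}dz,$$

and write $\langle\cdot\rangle$ for the mean over $\varphi$. For small $\kappa>0$, the function $D_*$ is positive, non-constant and of mean $1$. Hence

$$\langle D_*^{1/2}\rangle<1. \tag{6}$$

Now take $\gamma=1$. Then $\lambda=(1-i)/2$ and $\psi=z+iz(1-z)$, so that $\int_0^1\psi=\frac12+\frac i6$ and $\int_0^1|\psi|^2=\frac{11}{30}$. With $q:=J-1$,

$$B_*=1+\Big[2q(1)-3\int_0^1 q\Big]+\Big[q(1)^2-6q(1)\int_0^1 q+6\int_0^1 q^2\Big]+O(\kappa^3).$$

The first bracket has mean exactly $0$ and mean square $\kappa^2/4+O(\kappa^3)$. The second has mean $\frac{\kappa^2}2(1-3+\frac{11}5)+O(\kappa^3)$. Therefore, for small $\kappa>0$,

$$\langle B_*\rangle=1+\frac{\kappa^2}{10}+O(\kappa^3)>1,\qquad\langle B_*^{1/10}\rangle=1-\frac{\kappa^2}{800}+O(\kappa^3)<1. \tag{7}$$

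### 2.3 One Amplification Step

The next proposition inserts the profile into an arbitrary system. Its amplitude $\kappa$ depends only on $\gamma$, which is what allows the step to be repeated.

**Proposition 6** *Fix $\kappa>0$ small enough, depending only on $\gamma$. Let $\theta_0$ be smooth, let $K\subset\{B_{\theta_0}>0\}$ be compact, and let $k,N$ be integers. There is a smooth path $\bar\theta$ from $\theta_0$ and, for each small $h>0$, a smooth path $\theta^h$ from $\theta_0$, defined on $[0,\sigma]$ with $\sigma:=\sqrt h$, such that uniformly on $[0,\sigma]$:*

*(a) $\|\partial_s\bar\theta-g(\bar\theta)\|_k$ and $\|\partial_s\theta^h-g(\theta^h)\|_k$ are $O(h^N)$.*

*(b) For every $i\ge0$, $\|\theta^h-\bar\theta\|_i=O(h^{1-i})$ and $\|\log\rho^h\|_i=O(h^{-i})$. The trajectories of $\theta^h$ and $\bar\theta$ differ by $O(h)$.*

*(c) Let $\bar R(s,a)$ be the reward obtained from $a$ under $\bar\theta_s$, and put $\varphi_h:=\bar R(\sigma,\cdot)/h$. Uniformly on $K$,*

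$$D_{\theta^h_\sigma}=D_{\theta_0}\,D_*(\varphi_h)+o(1),\qquad B_{\theta^h_\sigma}=B_{\theta_0}\,B_*(\varphi_h)+o(1).$$

The proof is in Appendix B. We take $\kappa$ small enough for (6) to hold as well, and for (7) when $\gamma=1$.

### 2.4 Proof of the General Results

**Proof of Theorem 2** We first turn the residual $\mathcal R:=\partial_s\theta^h-g(\theta^h)$ into a reward. With $\rho$ and $\pi$ those of $\theta^h$, set

$$c:=\frac{\sum_u\pi_u^{1-\gamma}\mathcal R_u}{\sum_u\pi_u^{1-\gamma}},\qquad e_u:=(\rho\pi_u)^{-\gamma}(\mathcal R_u-c).$$

Since $\sum_u\pi_ue_u=0$, this reward leaves $v$ unchanged and adds $e_u$ to the advantage. Subtracting $\int_0^sc$ from every component of $\theta^h$ does not change the policy, and gives an ascent with perturbation $e$. By (a) and (b) with $N>k$, both $\|e\|_k$ and $\|c\|_k$ tend to $0$ with $h$.

Choose a compact set $K\subset\Omega$ of positive measure with $\mu(\Omega\setminus K)\le\varepsilon/2$. If $\nabla\bar R(0,a)=0$, then $\nabla v$ vanishes along the trajectory from $a$, and $B_{\theta_0}(a)=0$. Thus $\nabla\bar R(0,\cdot)\ne0$ on $\Omega$. It follows that, for integrable $q$ and continuous periodic $\Psi$,

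$$\int_Kq\,\Psi(\varphi_h)\,d\mu\longrightarrow\langle\Psi\rangle\int_Kq\,d\mu .$$

To see this, integrate by parts when $\Psi=e^{ij\varphi}$ and $q1_K$ is replaced by a smooth function compactly supported in $\Omega$. The general case follows by density.

By (c), (6) and (7), there is $\delta<1$, depending only on $\gamma$, such that one step with $h$ small enough has these effects:

- it multiplies $\int_KD^{1/2}d\mu$ by at most $\delta$;
- if $\gamma=1$, it multiplies $\int_KB^{1/10}d\mu$ by at most $\delta$, and $\int_KB\,d\mu$ by at least $1/\delta$.

The resulting policy is smooth and, by (c), still has $B>0$ on $K$. We can therefore repeat the step from it, with the same $K$ and $\delta$. At step number $i\ge1$, take $h$ so small that the duration, the perturbation, the residual, and the changes of $\theta$ and of the trajectories are all at most $\varepsilon2^{-i}$. This gives (i) and $S\le\varepsilon$.

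After sufficiently many steps, Markov's inequality shows that $D\le\varepsilon$, and $B\le\varepsilon$ if $\gamma=1$, outside a subset of $K$ of measure at most $\varepsilon/2$. For $\gamma=1$ we also obtain $\int_KB\,d\mu\ge1/\varepsilon$. This gives (ii) and (iii). ■

**Proof of Theorem 4** Suppose that both properties hold, with $\mathcal U$ open. They define a solution map $\Phi_s$, which has the semigroup property whenever the intermediate point lies in $\mathcal U$.

Let $(\theta_s)_{s\le S}$ be any smooth path in $\mathcal U$, with $S\le s_0$. The function $s\mapsto\|\Phi_{S-s}\theta_s-\Phi_S\theta_0\|_0$ is continuous. Its increment over a short interval $[s,s+\eta]$ is at most

$$C\|\theta_{s+\eta}-\Phi_\eta\theta_s\|_k=C\eta\|\partial_s\theta_s-g(\theta_s)\|_k+o(\eta).$$

Consequently,

$$\|\theta_S-\Phi_S\theta_0\|_0\le CS\sup_{s\le S}\|\partial_s\theta_s-g(\theta_s)\|_k. \tag{8}$$

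Apply Proposition 6 with $N=k^2+1$ and $K$ a closed ball in $\Omega$. For small $h$, the phase $\varphi_h$ takes all values modulo $2\pi$ on $K$, so $\|D_{\theta^h_\sigma}-D_{\theta_0}\|_\infty$ stays bounded away from $0$. The map $\theta\mapsto D_\theta$ is continuous for the $C^1$ norm. Hence, for a small fixed $\delta>0$, there is a first time $S\le\sigma$ at which $\|\theta^h_S-\bar\theta_S\|_k=\delta$, and both paths stay in $\mathcal U$ until then.

Applying (8) to both paths gives $\|\theta^h_S-\bar\theta_S\|_0=O(h^N)$. The interpolation inequality $\|\cdot\|_k^{k+1}\le C'\|\cdot\|_0\|\cdot\|_{k+1}^k$ and Proposition 6(b) then give $\delta^{k+1}=O(h^{N-k^2})$. This is false for small $h$. ■

## 3. Consequences for Policy Search

### 3.1 The Natural Policy Gradient

For $\gamma=0$, the same two kinds of perturbation are harmless. The reason is that the natural gradient follows the solutions of entropy-regularized problems, a fact known for finite Markov decision processes (see Müller and Çaycı, 2024).

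**Theorem 7** *Let $\gamma=0$. For each $M$ there is $s_0>0$ such that, whenever $\|\theta_0\|_3\le M$ and $\sup_s\|e_s\|_3\le M$, there is a unique ascent on $[0,s_0]$ from $\theta_0$ with perturbation $e$. In the supremum norm, $\theta_s$, $\rho_s$ and $\nabla v_s$ are bounded, and are Lipschitz functions of $(\theta_0,e)$ for these $C^3$ norms, uniformly in $s\le s_0$.*

**Proof** Given an ascent, put $W:=\int_0^sv$ and $E:=\int_0^se$. By (3),

$$\theta_{s,u}=\theta_{0,u}+E_u+\partial_tW+f(x,u)\cdot\nabla W. \tag{9}$$

Since $\sum_u\pi_uA_u=0$, the sum $\sum_ue^{\theta_{s,u}}$ does not depend on $s$. Thus, for each $s$,

$$\partial_tW+H(t,x,\nabla W)=0,\qquad W(T,\cdot)=sr,\qquad H(t,x,p):=\log\sum_u\pi_{0,u}e^{E_u+f(x,u)\cdot p}. \tag{10}$$

Conversely, differentiating a smooth family of solutions of (10) in $s$ shows that $\partial_sW$ is the value function of the policy (9). That policy is therefore an ascent.

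The characteristics of (10) solve $\dot x=H_p$ and $\dot p=-H_x$, with $x(T)=\xi$ and $p(T)=s\nabla r(\xi)$. For $s=0$ we have $p\equiv0$, and $\xi\mapsto x(t)$ is the backward flow of (1). For small $s$ this map changes by $O(s)$ in $C^1$, so it remains a diffeomorphism. The method of characteristics then gives a unique smooth solution, with the same regularity in $s$ as $E$.

The characteristic field is locally bounded in $C^2$ and depends on the data in a Lipschitz way. By Gronwall's lemma, $\nabla W$ and $\theta_s$ are bounded in $C^2_x$ and are Lipschitz functions of the data in $C^1_x$. A second application of Gronwall's lemma, to (1) and its linearization, gives the claims for $\rho$ and $\nabla v$. ■

In the family (2), the natural gradient is thus the only member that is well-posed in this sense.

### 3.2 Finitely Many Parameters

Let $(\phi_i)_{i\le m}$ be an orthonormal basis of the $\mathbb R^U$-valued functions that are polynomials in $t$ and trigonometric polynomials in $x$, of degree at most $n$. Parameterize the policy by $\theta=\sum_i\alpha_i\phi_i$. Then $\nabla_\alpha V$ is the coordinate vector of $Pg(\theta)$, where $P$ is the orthogonal projection and $\gamma=1$.

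**Corollary 8** *Given $\varepsilon>0$, there is $S\le\varepsilon$ such that, for all large $n$ and $I$, there is a sequence*

$$\alpha^{i+1}=\alpha^i+\frac SI\big(\nabla_\alpha V(\alpha^i)+\xi^i\big),\qquad|\xi^i|\le\varepsilon,\qquad0\le i<I,$$

*that starts from $P\theta_0$ and ends at a policy satisfying (ii) and (iii) of Theorem 2.*

**Proof** Apply Theorem 2 with a smaller tolerance, and let $\alpha^i$ be the coordinates of $P\theta_{iS/I}$. As $n\to\infty$, $P\theta_s\to\theta_s$ in $C^2$, uniformly in $s$. The claim follows from (i) and from the continuity of $g$, $D$ and $B$ as maps from $C^2$ to $C^0$. ■

So no fixed accuracy of the gradient estimate guarantees a stable ascent uniformly in the number of parameters.

### 3.3 Back to the Simple Example

**Proof of Proposition 1** Take $\gamma=1$, a small $\kappa>0$, and $h=1/(2\pi n)$. Set

$$x(s,t,a):=a+(\tfrac12+s)t+h\,y^\kappa\Big(t,\frac{s-S}h,\frac ah\Big).$$

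Then $x(s,0,a)=a$ and $\partial_ax=J>0$, so the relation $\alpha^n(s,t,x)=\partial_tx$ defines a smooth periodic function. It equals $\frac12+s+O(h)$. Along its trajectories, $\rho=1/J$ and $\partial_xv=J(1)/J$. Differentiating the defining relation and using (5) gives

$$\partial_s\alpha^n=J\,\partial_t\big(\partial_sx/J\big)=J(1)J^{-2}=\rho\,\partial_xv.$$

At $s=0$ we have $\tau=-2\pi nS$. Since $\omega=\frac12$, the definition of $\mathcal S$ with $\nu=\frac15$ gives the first estimate. At $s=S$, the integral in the statement equals $\langle|D_*-1|\rangle>0$. ■

### 3.4 Continuous Controls

Appendix B uses only three facts: $F$ is smooth, $g$ equals $\rho^\gamma$ times a smooth matrix function of $(x,\theta)$ applied to $\nabla v$, and $\nabla v\cdot F_\theta g\ge0$. They also hold for deterministic policies $u=\theta(t,x)$ with values in a Euclidean space, for which $F=f$ and $g=\rho^\gamma(\nabla_uf)'\nabla v$. The case $\gamma=1$ is the deterministic policy gradient (Silver et al., 2014). Theorems 2 and 4 therefore hold in this setting too, with the additive error $\partial_s\theta-g(\theta)$ in place of the reward perturbation.

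## 4. Conclusion

For deterministic dynamics and unrestricted feedback policies, a consistent gradient does not yield a well-posed ascent. The obstruction is the same for all systems. Within the family (2), it disappears only when the visitation weight is removed entirely.

The perturbations used here are worst-case ones, and we prove nothing about typical sampling noise. The results do not apply to a fixed finite parameterization, nor to updates that damp high frequencies. They also do not say what performance is reached after the collapse. Determining the limit of the discretized ascent beyond that point remains open.

## Appendix A. Proof of Proposition 5

Appendix B needs (5) in a more general time variable. Let $\beta\ge0$ be smooth on $[0,T]$ with integral $1$, put $z(t):=\int_0^t\beta$, and define

$$\mathcal N(y):=J(t)J(T)\int_0^t\beta J^{-2-\gamma}-z,\qquad J=1+\partial_\varphi y .$$

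Equation (5) is $\partial_\tau y=\mathcal N(y)$ for $T=1$ and $\beta=1$. The linear part of $\mathcal N$ is $\mathcal A\partial_\varphi y$, where $\mathcal A$ acts on $C[0,T]$ by

$$\mathcal Ay:=zy+z\,y(T)-(2+\gamma)\int_0^t\beta y .$$

### A.1 The Spectrum of $\mathcal A$

Let $\zeta\notin[0,1]$, and consider $(\mathcal A-\zeta)y=q$ with $y(T)$ replaced by a free constant $\iota$. This is a linear differential equation for $I:=\int_0^t\beta y$, whose solution is

$$y=\frac{q-z\iota+(2+\gamma)I}{z-\zeta},\qquad I=(z-\zeta)^{2+\gamma}\int_0^t\beta\,(z-\zeta)^{-3-\gamma}(q-z\iota).$$

Thus $y=y^q+\iota\,\psi_\zeta(z)$, where $\|y^q\|_\infty\le C(\zeta)\|q\|_\infty$ with a locally bounded $C(\zeta)$ that does not depend on $\beta$. The function $\psi_\zeta$ solves $(z-\zeta)\partial_z\psi_\zeta=(1+\gamma)\psi_\zeta-1$ with $\psi_\zeta(0)=0$, so

$$\psi_\zeta(z)=\frac{1-(1-z/\zeta)^{1+\gamma}}{1+\gamma}.$$

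The remaining condition $y(T)=\iota$ determines $\iota$ unless $\psi_\zeta(1)=1$, that is, unless $(1-1/\zeta)^{1+\gamma}=-\gamma$. The argument of $1-1/\zeta$ lies in $(-\pi,\pi)$, so the only such points are $\lambda$ and $\bar\lambda$.

Hence $\mathcal A\psi=\lambda\psi$, and the resolvent is bounded on compact sets disjoint from $[0,1]\cup\{\lambda,\bar\lambda\}$, uniformly in $\beta$. Let $\Pi$ be the spectral projection at $\lambda$. Integrating the resolvent over the curves at distance $\omega/8$ from these three sets gives, for $\vartheta\ge0$,

$$\|e^{i\vartheta\mathcal A}(1-\Pi)\|\le Ce^{\omega\vartheta/8},\qquad\|e^{-i\vartheta\mathcal A}\Pi\|\le Ce^{-7\omega\vartheta/8}, \tag{11}$$

where $C$ depends only on $\gamma$. The curves are fixed. So if $\beta$ depends smoothly on parameters, the parameter derivatives obey (11) with other constants.

### A.2 A Right Inverse

Let $y=\sum_jy_j(\tau)e^{ij\varphi}$, with continuous coefficients valued in $C[0,T]$ or in $\mathbb C$. Put

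$$|y|_\nu:=\sum_j\sup_{\tau\le0}e^{\nu[j](1-\tau)}\|y_j(\tau)\|_\infty .$$

Since $[j+l]\le[j]+[l]$, this norm defines a Banach algebra $\mathcal Y_\nu$. Let $\mathcal Y^1_\nu$ be the space with norm $|y|_\nu+|\partial_\varphi y|_\nu+|\partial_\tau y|_\nu$.

**Lemma 9** *Let $\omega/4\le\nu\le\omega/2$.*

*(a) The operator $\partial_\tau-\mathcal A\partial_\varphi:\mathcal Y_\nu^1\to\mathcal Y_\nu$ has a right inverse $G$, whose norm is bounded in terms of $\gamma$ only. It does not depend on $\nu$, preserves real functions, and is smooth in the parameters of $\beta$.*

*(b) In the scalar-valued spaces, let $z\in[0,1]$. If $|c-z|_\nu$ is below a threshold depending only on $\gamma$, then $\partial_\tau-c\,\partial_\varphi:\mathcal Y^1_\nu\to\mathcal Y_\nu$ is an isomorphism.*

**Proof** For $j\ge1$, set

$$(Gq)_j(\tau):=\int_{-\infty}^\tau e^{ij(\tau-\tau')\mathcal A}(1-\Pi)q_j(\tau')\,d\tau'-\int_\tau^0e^{ij(\tau-\tau')\mathcal A}\Pi q_j(\tau')\,d\tau'.$$

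For $j\le-1$, use the projection at $\bar\lambda$. For $j=0$, integrate $q_0$ from $-\infty$. By (11), the weighted supremum of $(Gq)_j$ is at most that of $q_j$ multiplied by

$$\frac C{[j]}\Big(\frac1{\nu-\omega/8}+\frac1{7\omega/8-\nu}\Big).$$

This bounds $Gq$ and $\partial_\varphi Gq$, and the equation bounds $\partial_\tau Gq$. The same estimate applies to the parameter derivatives, which proves (a).

For (b) with $c=z$, use the same formula with $\mathcal A=z$ and $\Pi=0$. The operator is injective because $e^{ijz\tau}$ does not decay as $\tau\to-\infty$. A Neumann series gives the general case. ■

### A.3 The Nonlinear Solution

Take $T=1$, $\beta=1$ and $\nu=\omega/2$. The map $y\mapsto\mathcal N(y)-\mathcal A\partial_\varphi y$ is analytic from a ball of $\mathcal Y^1_\nu$ to $\mathcal Y_\nu$, and vanishes to second order at $0$. By the implicit function theorem, the equation

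$$y=\kappa\operatorname{Re}\big(e^{i(\varphi+\lambda\tau)}\psi\big)+G\big(\mathcal N(y)-\mathcal A\partial_\varphi y\big)$$

has a real solution $y^\kappa$ for small $\kappa$. This solution is smooth in $\kappa$, differs from the first term by $O(\kappa^2)$ in $\mathcal Y^1_\nu$, and solves (5). At $z=0$, equation (5) gives $\partial_\tau y=0$, so $y=0$ there by decay.

For the regularity in $z$, write (5) as

$$(\partial_\tau-c\,\partial_\varphi)y=c-z,\qquad c:=J(1)\int_0^zJ^{-2-\gamma}.$$

Suppose that $y$ and all its $\kappa$-derivatives are $C^i$ in $z$, with values in the scalar space $\mathcal Y^1_\nu$. This holds for $i=0$. Then $c-z$ and its $\kappa$-derivatives are $C^{i+1}$ with values in $\mathcal Y_\nu$, and Lemma 9(b) gives the hypothesis for $i+1$.

Derivatives in $\varphi$ cost an arbitrarily small decrease of $\nu$, and derivatives in $\tau$ are read from the equation. Hence $y\in\mathcal S$. We restrict $\kappa$ so that $|\partial_\varphi y|_{\omega/2}\le\frac12$. The binomial series and the chain rule then also give $J^b-1\in\mathcal S$ for every real $b$. ■

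## Appendix B. Proof of Proposition 6

### B.1 The Reference Path

Along a smooth path, the $i$-th derivative of $g(\theta_s)$ at $s=0$ depends only on the $s$-derivatives of $\theta$ up to order $i$. So (2) determines a formal Taylor series in $s$. By Borel's lemma there is a smooth path $(\bar\theta_s)_{s\in\mathbb R}$ with this series, equal to $\theta_0$ for $|s|\ge1$. Its residual vanishes to infinite order at $s=0$, and is therefore $O(h^N)$ on $[0,\sqrt h]$ for every $N$, with all its derivatives.

Let $\bar X(s,t,a)$ be the trajectories of $\bar\theta_s$, and put $Q:=\nabla_a\bar X$. We evaluate $\bar\theta$, $F_\theta$ and $\bar g:=g(\bar\theta)$ along $\bar X$, so that they become functions of $(s,t,a)$. The gradient of the value function along $\bar X$ is $(Q')^{-1}\nabla\bar R$. Define

$$\ell:=F_\theta'(Q')^{-1}\nabla\bar R,\qquad Z:=\int_0^tQ^{-1}F_\theta\,\bar g .$$

By variation of constants, $Q^{-1}\partial_s\bar X-Z$ vanishes to infinite order at $s=0$.

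Choose a smooth cutoff $0\le\chi\le1$, equal to $1$ on $K$ and compactly supported in $\{B_{\theta_0}>0\}$. For now, treat $\sigma\ge0$ as a small free parameter, and let $a$ range over a compact neighborhood of $\operatorname{supp}\chi$ inside that set. At $s=\sigma$, put

$$p:=\nabla\bar R,\qquad B:=\int_0^T\ell\cdot\bar g=B_{\bar\theta_\sigma},\qquad\beta:=\frac{\ell\cdot\bar g}B,\qquad z:=\int_0^t\beta .$$

Then $B$ is bounded away from $0$, the weight $\beta$ is as in Appendix A, and $p\cdot Z=Bz$.

### B.2 The Equation for the Perturbation

Introduce the fast variables

$$\tau=B\,(s-\sigma)/h,\qquad\varphi=\bar R(\sigma,a)/h. \tag{12}$$

On functions of $(\sigma,t,a,\tau,\varphi)$, the operator $h\partial_s$ acts as $B\partial_\tau$, and $h\nabla_a$ acts as

$$\mathcal D:=p\,\partial_\varphi+h\nabla_a+h\tau\,(\nabla B/B)\,\partial_\tau .$$

Applied to a vector, $\mathcal D$ gives a Jacobian matrix. In all coefficients, $s$ now stands for $\sigma+h\tau/B$.

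Given $w\in\mathcal S$ with values in $\mathbb R^U$, let $Y$ solve the ordinary differential equation

$$\partial_tY=h^{-1}Q^{-1}\big[F(\bar X,\bar\theta+hw)-F(\bar X,\bar\theta)\big],\qquad Y|_{t=0}=0. \tag{13}$$

Here and in (14)–(15), $Q,\bar X,\bar\theta,Z,\bar g$ are evaluated at $(s,t,a+hY)$. The right side of (13) extends smoothly to $h=0$.

Put $X:=\bar X(s,t,a+hY)$ and $M:=\mathrm{Id}+\mathcal DY$, so that $\nabla_aX=QM$. Suppose that $a\mapsto X$ is a diffeomorphism, which is checked in B.4. Define the policy $\theta$ by adding $hw$ to $\bar\theta_s$ at the point $(t,X)$. By (13), the trajectories of $\theta$ are exactly $X$. Along them,

$$\rho=\frac{\mu(a)}{\det(QM)},\qquad\nabla v=\big((QM)'\big)^{-1}M(T)'\,\nabla\bar R\big(s,a+hY(T)\big). \tag{14}$$

Differentiate the definition of $\theta$ in $s$ and in $a$. Up to the two errors of infinite order from B.1, the residual $\partial_s\theta-g(\theta)$ at $X$ equals

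$$\mathcal E(h,w):=B\partial_\tau w-(\mathcal Dw)M^{-1}(Z+B\partial_\tau Y)-(g-\bar g), \tag{15}$$

where $g$ is computed from (14).

Now set $h=0$. Put $y:=p\cdot Y$ and $J:=1+\partial_\varphi y$. Equation (13) gives $y=\int_0^t\ell\cdot w$. Since $M=\mathrm{Id}+(\partial_\varphi Y)p'$, we have $\det M=J$ and $M'p=Jp$. By (14), the density is divided by $J$, and the value gradient is multiplied by $J(T)/J$. Hence $\mathcal E(0,w)=B\,\mathcal F(w,y)$, where

$$\mathcal F(w,y):=(\partial_\tau-c\,\partial_\varphi)w-\frac{\bar g}B\big(J(T)J^{-1-\gamma}-1\big),\qquad c:=\frac{z+\partial_\tau y}J .$$

Let $\mathcal H(y):=\partial_\tau y-\mathcal N(y)$. For arbitrary, unrelated $w$ and $y$, direct differentiation gives

$$J\,\partial_t\big(\mathcal H(y)/J\big)=(\partial_\tau-c\,\partial_\varphi)\partial_ty-\beta\big(J(T)J^{-1-\gamma}-1\big), \tag{16}$$

and consequently

$$\ell\cdot\mathcal F(w,y)=(\partial_\tau-c\,\partial_\varphi)(\ell\cdot w-\partial_ty)+J\,\partial_t\big(\mathcal H(y)/J\big). \tag{17}$$

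### B.3 Solution to All Orders

With the profile of Proposition 5, set

$$y_0:=y^{\kappa\chi(a)}(z,\tau,\varphi),\qquad w_0:=\frac{\bar g}B\,\big(\partial_zy^{\kappa\chi(a)}\big)(z,\tau,\varphi).$$

Then $\ell\cdot w_0=\partial_ty_0$, and the substitution $dz=\beta\,dt$ gives $\mathcal H(y_0)=0$. Identity (16), written in the variable $z$ with $\beta=1$, gives $\mathcal F(w_0,y_0)=0$. Thus $\mathcal E(0,w_0)=0$.

**Lemma 10** *If $\kappa$ is small enough, depending only on $\gamma$, the derivative of $\mathcal E(0,\cdot)$ at $w_0$ has a linear right inverse on $\mathcal S$ that acts separately for each $(\sigma,a)$.*

**Proof** Let $J_0,c_0$ correspond to $y_0$, and put $L:=\partial_\tau-c_0\partial_\varphi$. Since $|c_0-z|_\nu=O(\kappa)$ uniformly in $\beta$, Lemma 9(b) applies. Its inverse is smooth in $(\sigma,t,a)$, and $\tau$-derivatives of a solution follow from the equation. So $L$ is invertible on $\mathcal S$.

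Given $q\in\mathcal S$, we first solve the scalar equation

$$d\mathcal H(y_0)\,y=J_0\int_0^t\frac{\ell\cdot q}{J_0}. \tag{18}$$

As a map from $\mathcal Y_\nu^1$ to $\mathcal Y_\nu$, the operator $d\mathcal H(y_0)$ differs from $\partial_\tau-\mathcal A\partial_\varphi$ by $O(\kappa)$. The constant depends only on $\gamma$, because $\beta\ge0$ has integral $1$. Lemma 9(a) and a Neumann series give a solution $y$. It is the same for all $\nu\in[\omega/4,\omega/2)$, and is smooth in $(\sigma,a)$.

Equation (18) expresses $Ly$ through known terms, $\partial_\varphi y(T)$, and $t$-integrals involving $\partial_\varphi y$. The induction of A.3 therefore gives smoothness in $t$, and $y\in\mathcal S$. At $t=0$, equation (18) reads $\partial_\tau y=0$, so $y$ vanishes there.

Next, the derivative $d\mathcal F(w,y)$ at $(w_0,y_0)$ equals $Lw$ plus terms that depend only on $y$. So we can solve $d\mathcal F(w,y)=q$ for $w\in\mathcal S$. Linearizing (17) and using (18) gives $L(\ell\cdot w-\partial_ty)=0$. Hence $y=\int_0^t\ell\cdot w$, and the derivative of $\mathcal E(0,\cdot)$ maps $w$ to $Bq$. ■

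Insert $w=\sum_{i=0}^nh^iw_i$ into (13)–(15), and expand in $h$ with the other variables fixed. For $1\le i\le n$, the coefficient of $h^i$ has the form

$$d_w\mathcal E(0,w_0)\,w_i+q_i,$$

where $q_i$ depends only on $w_0,\dots,w_{i-1}$.

We claim that $q_i\in\mathcal S$. The update $g$ is a power of $\rho$ times a linear function of $\nabla v$. So $q_i$ is built from $w_0,\dots,w_{i-1}$ and powers of $J_0$ by products, derivatives, $t$-integrals and evaluation at $t=T$. Its coefficients are smooth in $(\sigma,t,a)$ and polynomial in $\tau$. There is no term free of $w$, because $\mathcal E(h,0)=0$. The claim follows from the stability properties of $\mathcal S$.

Lemma 10 now lets us choose $w_1,\dots,w_n\in\mathcal S$ successively so that all these coefficients vanish. By induction, each $w_i$ vanishes for $a\notin\operatorname{supp}\chi$, and we extend it by zero to the torus.

### B.4 Estimates

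By Gronwall's lemma in (13), $Y$ and all its derivatives, including those in $h$, decay exponentially as $\tau\to-\infty$, uniformly for small $h$. In particular, $\det M=J_0+O(h)\ge\frac14$.

The expression (15) is smooth in $w$, $Y$, their $\partial_\tau$- and $\mathcal D$-derivatives and their values at $T$, and it vanishes when these do. The powers of $\tau$ produced by differentiating $s=\sigma+h\tau/B$ are therefore absorbed by an exponentially decaying factor. Taylor's formula gives $\mathcal E(h,w)=O(h^{n+1})$, with all derivatives in $(t,a,\tau,\varphi)$, uniformly for $\tau\le0$.

Now take $\sigma=\sqrt h$ and substitute (12). Multiply $w$ by a smooth function of $s/\sigma$ that vanishes near $0$ and equals $1$ on $[\frac12,1]$, and define $Y$ from this product by (13). For $s\le\sigma/2$ we have $\tau\le-B/(2\sqrt h)$, so this changes every quantity by less than any power of $h$.

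The map $a\mapsto a+hY$ is a local diffeomorphism of the torus that is homotopic to the identity. It is thus a covering of degree one, hence a diffeomorphism. So the policy $\theta^h$ of B.2 is well defined, and $\theta^h_0=\theta_0$.

The derivatives of order $i$ of $hw$ and $hY$ in $(t,a)$ are $O(h^{1-i})$. Since $\det M\ge\frac14$, the derivatives of order $i\ge1$ of the inverse of $(t,a)\mapsto(t,X)$ obey the same bound. Together with (14), this proves (b). It also shows that the residual is $O(h^{n+1-k})$ in $C^k$, which proves (a) on taking $n=N+k$.

Finally, let $s=\sigma$ and $a\in K$, so that $\tau=0$ and $\chi=1$. Then $\det M(T)=D_*(\varphi_h)+O(h)$. Up to $O(h)$, the integrand defining $B_{\theta^h_\sigma}$ equals

$$B\beta\,J_0^{-\gamma}\big(J_0(T)/J_0\big)^2,$$

whose integral over $[0,T]$ is $B\,B_*(\varphi_h)$. Since $\bar\theta_\sigma\to\theta_0$ in $C^\infty$, this proves (c). ■
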